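\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{mathtools,amssymb,tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf The Sharp Constant of Accelerated Gossip Optimization\\ for Every Laplacian Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the sharp asymptotic communication cost of smooth convex distributed optimization by linear-span gossip methods, when the Laplacian spectrum is known, local computation is free, and the dimension and message size are unrestricted. A small semidefinite program assigns a number $T(\Sigma)$ to each set $\Sigma$ of nonzero eigenvalues. On every connected graph with this spectrum, a method with local implicit steps reaches a normalized objective gap of at most $(\pi^2/32+o(1))\,T(\Sigma)^2/K^2$ after $K$ rounds. No gossip method has a smaller constant on any walk-regular graph, and every finite $\Sigma$ is realized by such a graph. On distance-regular graphs, including rings and hypercubes, the lower bound also covers linear-span methods with arbitrary neighbor-to-neighbor messages. On the complete graph we obtain the minimax gap of the network average at every horizon: it equals $\frac12\sin^2\frac{\pi}{4K+6}$.
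\end{abstract}

\section{Introduction}

In many networked systems, exchanging messages takes much longer than computing locally. The cost of an optimization method is then its number of communication rounds. We study this cost for
\begin{equation}
\min_{x\in\R^d}\ f(x)\coloneqq\sum_{i=1}^m f_i(x),
\label{eq:problem}
\end{equation}
where the smooth convex function $f_i$ is private to agent $i$ of a fixed network.

The worst-case order of the cost is known. If $\chi$ is the condition number of the graph Laplacian, accelerated methods with Chebyshev mixing reach an objective gap $\mathcal O(\chi/K^2)$ in $K$ rounds~\cite{xu,li}, and this order is optimal on certain graphs~\cite{xu}. These results build on the lower bounds of~\cite{arjevani,scaman}; see also~\cite{kovalev,condat} for accelerated primal--dual methods.

Chakrabarti and Baranwal~\cite{source} use more information about the network. Seeking a discrete counterpart of an accelerated primal--dual flow, they give the agents all $n$ distinct nonzero Laplacian eigenvalues and average each gradient exactly in $n$ rounds. Their bound on the normalized gap is $(2+o(1))n^2/K^2$. Neither $n^2$ nor $\chi$ dominates the other, and polynomial filters adapted to the spectrum~\cite{kokiopoulou,berthier} can improve on both. This raises the question of what acceleration costs for a given spectrum.

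For centralized optimization, the corresponding question about gradient evaluations has an exact answer. The optimized gradient method~\cite{droriteboulle,kim} matches Drori's lower bound~\cite{drori}. In distributed optimization, sharp linear rates are available for particular methods~\cite{vanscoy,tian}. To our knowledge, the sharp constant per communication round for smooth convex problems was unknown even for two agents.

We work with linear-span methods, unlimited local computation, and unrestricted dimension and message size. Our results are as follows.

\noindent\textbf{1. A method for every spectrum.}
We define a constant $T(\Sigma)\leq\min\{n,\sqrt\chi\}$ by a semidefinite program. On every connected graph with spectrum $\Sigma$, a method with predetermined coefficients has normalized gap at most $(\pi^2/32+o(1))T(\Sigma)^2/K^2$ as $K\to\infty$ (Theorem~\ref{thm:upper}). After a start-up phase, it alternates one local implicit step with one communication round.

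\noindent\textbf{2. A matching barrier.}
The constant is optimal among gossip methods on \emph{each} walk-regular graph, and hence on each vertex-transitive graph. Every finite spectrum occurs in this class. On distance-regular graphs, the constant remains optimal when agents send arbitrary vectors from their spans to individual neighbors (Theorem~\ref{thm:lower}). For integer $\chi$, it follows that the sharp constant in the classical $\chi/K^2$ law is $\pi^2/32$ (Corollary~\ref{cor:values}).

\noindent\textbf{3. The exact value for the complete graph.}
With $M$ averaging operations, the last of which forms the output, the minimax normalized gap is $\frac12\sin^2\frac{\pi}{4M+2}$ (Theorem~\ref{thm:exact}). The optimized gradient method, with one averaging per gradient, gives $(1+o(1))/M^2$. Unlimited local work therefore saves a factor of exactly $4\sqrt2/\pi\approx1.80$ in rounds, asymptotically.

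Several tools come from earlier work. The upper bound combines interpolation inequalities, as in performance estimation~\cite{droriteboulle,taylor}. Implicit steps of growing size are familiar from accelerated splitting~\cite{chambolle}. The hard functions are smoothed maxima that reveal one direction at a time, as in~\cite{guzman,drori,droritaylor}. The new elements are the spectral program, the constructions that turn its primal and dual solutions into a method and a hard instance, and the lifting of that instance to a given graph.

\section{Preliminaries}

\noindent\textbf{Notation:}
Let $\cL$ be the weighted Laplacian of a graph on $m\geq2$ agents, and let $\mathcal N_i$ be the set of neighbors of agent $i$. Write $\Sigma$ for the set of distinct nonzero eigenvalues of $\cL$, and set $n\coloneqq|\Sigma|$, $\Sigma_0\coloneqq\Sigma\cup\{0\}$, and $\chi\coloneqq\max\Sigma/\min\Sigma$. The spectral projectors of $\cL$ are $\Theta_\lambda$, $\lambda\in\Sigma_0$. Each is a polynomial in $\cL$ of degree at most $n$. Put $\tilde\cL\coloneqq\cL\otimes I_d$ and $\mathsf J\coloneqq m^{-1}\one\one^\top\otimes I_d$. For $X=(x_1,\ldots,x_m)\in\R^{md}$, let $F(X)\coloneqq\sum_if_i(x_i)$. Norms are Euclidean, and $0^0=1$. The agents start from a common point, which we take as the origin.

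\begin{assumption}\label{as:f}
Each $f_i$ is convex with an $L_f$-Lipschitz gradient, and $f$ attains its minimum $f_\star$ at some $x_\star$.
\end{assumption}

\begin{assumption}\label{as:g}
The graph is connected and has constant, symmetric, nonnegative weights.
\end{assumption}

Both assumptions hold throughout. Dividing the objectives by $L_f$, we take $L_f=1$ in all algorithms and proofs.

\begin{definition}
Let $\cM_{-1}=\{0\}$. For $k\geq0$, let $\cM_k$ be the smallest subspace of $\R^{md}$ that contains $\cM_{k-1}+\tilde\cL\cM_{k-1}$ and is mapped into itself by $\nabla F$. A \emph{$K$-round gossip method} returns the average $\hat x$ of the blocks of some $X\in\cM_K$.
\end{definition}

\begin{definition}
Let $\cM_{i,-1}=\{0\}$. For $k\geq0$, let $\cM_{i,k}$ be the smallest subspace of $\R^d$ that contains $\cM_{j,k-1}$ for all $j\in\mathcal N_i\cup\{i\}$ and is mapped into itself by $\nabla f_i$. A \emph{$K$-round message-passing method} returns some $\hat x\in\sum_i\cM_{i,K}$.
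\end{definition}

The second class is modeled on~\cite{arjevani,scaman} and contains the first. In both, coefficients may depend on the instance in any way, although those of our methods will not. For a given graph, define the minimax normalized gap
\begin{equation}
\cE_K\coloneqq\inf_{\text{gossip methods}}\ \sup\ \frac{f(\hat x)-f_\star}{mL_f\|x_\star\|^2}.
\end{equation}
The supremum runs over all dimensions, instances, and minimizers $x_\star\neq0$. Define $\cE_K^{\rm mp}\leq\cE_K$ in the same way for message-passing methods.

Since $\mathsf J=\Theta_0\otimes I_d$, a further $n$ rounds deliver the output of a gossip method to every agent. Consensus is then exact, and $f(\hat x)-f_\star$ is the aggregate objective gap studied in~\cite{source}. These rounds do not change the asymptotic constant.

\begin{definition}
The graph is \emph{walk-regular}~\cite{godsil} if every power of $\cL$, or equivalently every $\Theta_\lambda$, has constant diagonal.
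\end{definition}

Vertex-transitive weighted graphs, such as tori and Cayley graphs, are walk-regular. So are distance-regular graphs with equal edge weights, which include complete graphs, rings, and hypercubes. For the latter class we use a standard fact~\cite[Sec.~4.1]{bcn}: for each pair $i,j$, the function $\lambda\mapsto(\Theta_\lambda)_{ij}/(\Theta_\lambda)_{ii}$ on $\Sigma_0$ is given by a polynomial of degree at most $\operatorname{dist}(i,j)$.

\section{A Spectral Constant}

Consider real polynomials $v_1,\ldots,v_n$ with $\deg v_j<j$, and put $v_0=0$. Define
\[
V(\lambda)\coloneqq\bigl(v_{|j-l|}(\lambda)\bigr)_{j,l=0}^n,\qquad
V^\circ\coloneqq\bigl((j-l)^2\bigr)_{j,l=0}^n.
\]

\begin{definition}
We set $T(\Sigma)\coloneqq2\sqrt{\rho_\star}$, where $\rho_\star$ is the infimum of all $\rho$ for which such polynomials satisfy
\begin{subequations}\label{eq:sdp}
\begin{align}
\rho\one\one^\top-\tfrac12V(\lambda)&\succeq0 &&\text{for all }\lambda\in\Sigma,\label{eq:sdp-a}\\
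x^\top\bigl(V^\circ-V(0)\bigr)x&\geq0 &&\text{for all }x\perp\one.\label{eq:sdp-b}
\end{align}
\end{subequations}
\end{definition}

We often write $T$ for $T(\Sigma)$. Geometrically, $V(\lambda)$ lists the squared distances between $n+1$ points. For $\lambda\in\Sigma$ the points stay on a sphere of radius $\sqrt\rho$, whereas for $\lambda=0$ they advance at unit speed along some axis. Restricting~\eqref{eq:sdp} to the indices $0$ and $j$ gives
\begin{equation}
0\leq v_j(\lambda)\leq4\rho\quad(\lambda\in\Sigma),\qquad v_j(0)\geq j^2.
\label{eq:vbounds}
\end{equation}
Since $v_1$ is constant, $v_1\geq1$ and $T\geq1$.

The dual program concerns probability distributions on $\Sigma_0$ that vary with an angle. Call $(w_\lambda)_{\lambda\in\Sigma_0}$ \emph{admissible} if
\begin{itemize}
\item each $w_\lambda(\theta)=\sum_{|j|\leq n}\hat w_\lambda(j)e^{\mathrm ij\theta}$ is even and nonnegative;
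\item $\sum_\lambda w_\lambda\equiv1$ and $w_0(0)=0$;
\item $\sum_\lambda\lambda^qw_\lambda$ has trigonometric degree at most $q$ for every integer $q\geq0$.
\end{itemize}

\begin{lemma}\label{lem:dual}
The maximum of $w_0''(0)/2$ over admissible families equals $T(\Sigma)^2/4$.
\end{lemma}

\begin{proof}
Program~\eqref{eq:sdp} is strictly feasible: take $v_1,\ldots,v_n$ and $\rho$ equal to one large constant. Its value is finite, so its dual attains the same value. The multipliers are matrices $B_\lambda\succeq0$, $\lambda\in\Sigma_0$, with $B_0\one=0$, and the Lagrangian is
\[
\rho\Bigl(1-\sum_{\lambda\in\Sigma}\one^\top B_\lambda\one\Bigr)
+\frac12\sum_{\lambda\in\Sigma_0}\ip{B_\lambda}{V(\lambda)}-\frac12\ip{B_0}{V^\circ}.
\]
Put $w_\lambda(\theta)=\sum_{j,l}(B_\lambda)_{jl}e^{\mathrm i(j-l)\theta}$. By the Fej\'er--Riesz theorem, these are exactly the even nonnegative trigonometric polynomials of degree at most $n$. The condition $B_0\one=0$ is equivalent to $w_0(0)=0$.

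The Lagrangian is bounded below precisely when $\sum_\lambda w_\lambda(0)=1$ and $\sum_\lambda\lambda^q\hat w_\lambda(j)=0$ for $0\leq q<j\leq n$. These are the remaining admissibility conditions. Its value is then $-\frac12\sum_jj^2\hat w_0(j)=w_0''(0)/2$.
\end{proof}

\section{An Accelerated Method and Its Energy Inequality}
\label{sec:upper}

We first give geometric conditions under which an iteration has a prescribed guarantee. We then meet these conditions for the complete graph and for a general spectrum. This section uses only that $\cL$ is symmetric, has kernel $\R\one$, and has spectrum $\Sigma_0$.

\subsection{The iteration}

Fix $M\geq1$, $c>0$, integers $0=t_0\leq\cdots\leq t_{M-1}$, and numbers $1=C_0>\cdots>C_M\geq C_{M+1}=0$. Put $\nu_k\coloneqq C_k-C_{k+1}$. Let $D_{jl}=D_{lj}$, $0\leq j,l\leq M$, be real polynomials with $D_{ll}=0$ that satisfy the following conditions.
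\begin{itemize}
\item[(D1)] $\deg D_{jl}\leq t_{l-1}-t_j$ for $j<l$, and the constants $D_{l,l+1}$ are positive.
\item[(D2)] For each $\lambda\in\Sigma$, the matrix $Q(\lambda)$ with entries $Q_{jl}(\lambda)\coloneqq1-C_jC_l-\frac12D_{jl}(\lambda)$ is positive semidefinite.
\item[(D3)] $D_{jl}(0)=\|\zeta_j-\zeta_l\|^2$ for Euclidean vectors $\zeta_l$ with first coordinate $C_l/\sqrt c$ and with $\|\zeta_M\|=1$.
\end{itemize}

\begin{tcolorbox}[colback=white,colframe=black,sharp corners]
Write $G_k=\nabla F(Y_k)$, $G_{-1}=0$, and $u_k=G_k-G_{k-1}$.
\begin{enumerate}
\item For $k=0,\ldots,M-1$, after round $t_k$, solve
\begin{equation}
Y_k=G_k-\frac1{2\nu_k}\sum_{j\leq k}(D_{j,k+1}-D_{jk})(\tilde\cL)u_j.
\label{eq:iteration}
\end{equation}
\item Return $\hat x$, where
\begin{equation}
\hat X\coloneqq\one\otimes\hat x=\frac12\sum_{j<M}\bigl(1-\|\zeta_j\|^2\bigr)\mathsf Ju_j.
\label{eq:output}
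\end{equation}
\end{enumerate}
\end{tcolorbox}

By (D1) and induction,~\eqref{eq:iteration} has the form $Y_k+h\nabla F(Y_k)=B$, with $B\in\cM_{t_k}$ known and with the scalar $h=D_{k,k+1}/(2\nu_k)-1>-1$. Thus $Y_k$ minimizes $\frac12\|Y-B\|^2+hF(Y)$. This function is smooth, strongly convex, and separable across agents, so the step requires no communication. Gradient descent started at $B$ stays in $\cM_{t_k}$ and converges to $Y_k$. Hence $Y_k,G_k\in\cM_{t_k}$, and the iteration is a gossip method with $t_{M-1}$ rounds.

\begin{lemma}\label{lem:energy}
Under Assumptions~\ref{as:f}--\ref{as:g} and (D1)--(D3),
\[
f(\hat x)-f_\star\leq\frac c2\,m\|x_\star\|^2.
\]
\end{lemma}

\begin{proof}
Put $X_\star=\one\otimes x_\star$, $G_\star=\nabla F(X_\star)$, and $\Delta=F(\hat X)-F(X_\star)$. For the analysis only, set $Y_M=\hat X$, which defines $G_M$ and $u_M$. Since $F$ is convex and $1$-smooth,
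\[
F(X)\geq F(Y)+\ip{\nabla F(Y)}{X-Y}+\tfrac12\|\nabla F(X)-\nabla F(Y)\|^2.
\]
Adding this inequality for $(X_\star,Y_k)$ and for $(Y_k,\hat X)$ gives
\begin{align*}
\Delta\leq{}&-\ip{G_k}{X_\star}+\ip{G_M}{\hat X}+\ip{G_k-G_M}{Y_k}\\
&-\tfrac12\|G_k-G_\star\|^2-\tfrac12\|G_k-G_M\|^2.
\end{align*}
We average over $0\leq k\leq M$ with the weights $\nu_k$, whose sum is one. Let $S\coloneqq\sum_k\nu_kG_k=\sum_lC_lu_l$. The quantity $\sum_k\nu_k\|G_k-G\|^2-\|S-G\|^2$ does not depend on $G$. Comparing $G=G_\star$ with $G=G_M$, we obtain
\begin{equation}
\Delta\leq-\ip S{X_\star}+\ip{G_M}{\hat X}-\tfrac12\|S-G_\star\|^2+\mathcal Q,
\label{eq:delta}
\end{equation}
where
\begin{align*}
\mathcal Q\coloneqq{}&\sum_k\nu_k\ip{G_k-G_M}{Y_k}-\sum_k\nu_k\|G_k-G_M\|^2\\
&+\tfrac12\|S-G_M\|^2.
\end{align*}

We express $\mathcal Q$ through the increments. We have $G_k-G_M=-\sum_{l>k}u_l$, and~\eqref{eq:iteration} telescopes to
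\[
\sum_{k<l}\nu_kY_k=\sum_{j<l}\bigl(C_j-C_l-\tfrac12D_{jl}(\tilde\cL)\bigr)u_j,\qquad l\leq M.
\]
The three terms of $\mathcal Q$ are therefore quadratic forms in $(u_0,\ldots,u_M)$, with respective $(j,l)$ coefficients
\begin{gather*}
\tfrac14D_{jl}(\tilde\cL)-\tfrac12|C_j-C_l|,\qquad \max\{C_j,C_l\}-1,\\
\tfrac12(1-C_j)(1-C_l).
\end{gather*}
Adding them gives the identity
\[
\mathcal Q=-\frac12\sum_{j,l}\ip{u_j}{Q_{jl}(\tilde\cL)u_l}.
\]
By (D2), each eigenspace with $\lambda\in\Sigma$ contributes a nonpositive amount. Let a bar denote multiplication by $\mathsf J$. Keeping only $\lambda=0$, we get
\[
\mathcal Q\leq-\tfrac12\|\bar G_M\|^2+\tfrac12\|\bar S\|^2+\frac14\sum_{j,l}\|\zeta_j-\zeta_l\|^2\ip{\bar u_j}{\bar u_l}.
\]
The last term equals
\[
\frac12\Bigl\langle\bar G_M,\sum_j\|\zeta_j\|^2\bar u_j\Bigr\rangle
-\frac12\sum_{j,l}\ip{\zeta_j}{\zeta_l}\ip{\bar u_j}{\bar u_l}.
\]
By~\eqref{eq:output} and $\|\zeta_M\|=1$, its first part is $\frac12\|\bar G_M\|^2-\ip{G_M}{\hat X}$. Its second part is at most $-\|\bar S\|^2/(2c)$, as one sees by keeping only the first coordinate of each $\zeta_l$. Finally, $\mathsf JG_\star=0$ gives $\|S-G_\star\|\geq\|\bar S\|$. Substitution in~\eqref{eq:delta} yields
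\[
\Delta\leq-\ip{\bar S}{X_\star}-\frac{\|\bar S\|^2}{2c}\leq\frac c2\|X_\star\|^2,
\]
as required.
\end{proof}

\subsection{The complete graph}

From now on $C_l=\cos\alpha_l$ and $s_l=\sin\alpha_l$ for $0\leq l\leq M$, where the angles $\alpha_l$ are equally spaced.

\begin{theorem}\label{thm:complete}
Under Assumptions~\ref{as:f}--\ref{as:g}, if $n=1$, then $\cE_K\leq\frac12\sin^2\frac\pi{4K+6}$ for every $K\geq0$.
\end{theorem}

\begin{proof}
Let $\Sigma=\{\lambda\}$, $M=K+1$, $\eta=\pi/(4M+2)$, $\alpha_l=2l\eta$, $c=\sin^2\eta$, and $t_k=k$. Take the scalars $\zeta_l=C_l/\sin\eta$. Since $\alpha_M=\pi/2-\eta$, we have $\zeta_M=1$. Let $D_{jl}$ be the affine function with
\begin{align*}
D_{jl}(0)&=(\zeta_j-\zeta_l)^2,\\
D_{jl}(\lambda)&=2-2C_jC_l-2(-1)^{j+l}s_js_l.
\end{align*}
Condition (D3) is immediate, and (D2) holds because $Q_{jl}(\lambda)=(-1)^{j+l}s_js_l$. Both values of $D_{l,l+1}$ equal $4\sin^2((2l+1)\eta)>0$, so (D1) holds. Now apply Lemma~\ref{lem:energy}.
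\end{proof}

This method has finite memory and averages one vector per round. With $S_k=S_{k-1}+C_ku_k$, $W_k=-W_{k-1}+s_ku_k$, and $S_{-1}=W_{-1}=0$, iteration~\eqref{eq:iteration} reads
\begin{align*}
Y_k={}&G_k-\frac1{\sin^2\eta}\,\mathsf J\Bigl(S_k-\frac{C_k+C_{k+1}}2G_k\Bigr)\\
&-(I-\mathsf J)(S_k+W_k\cot\eta).
\end{align*}
The terms in $\mathsf JG_k$ cancel, so only earlier gradients need to have been averaged.

\subsection{A general spectrum}

We use two facts from distance geometry. First, a symmetric matrix $Z$ with zero diagonal is a matrix of squared Euclidean distances if $x^\top Zx\leq0$ for all $x\perp\one$~\cite{schoenberg}.

Second, suppose that distances are prescribed for $|j-l|\leq n$, and that every window of $n+1$ consecutive indices has a Euclidean realization. Then the whole sequence has one. Indeed, in a space of sufficiently high dimension, an isometry carries the first $n$ points of each new window onto the points already placed. The same argument applies to unit vectors if the origin is added to every window. This is the banded case of matrix completion~\cite{grone}.

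\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:f}--\ref{as:g} hold and let $r>T(\Sigma)/2$. There is an integer $K_0$, depending only on $\Sigma$ and $r$, such that for all sufficiently large $K$ a $K$-round method of the form~\eqref{eq:iteration}--\eqref{eq:output} satisfies
\[
f(\hat x)-f_\star\leq\frac{\pi^2r^2}{8}\,\frac{mL_f\|x_\star\|^2}{(K-K_0)^2}.
\]
Its coefficients depend only on $\Sigma$, $r$, $K$, and $L_f$. In particular,
\[
\limsup_{K\to\infty}K^2\cE_K\leq\frac{\pi^2}{32}T(\Sigma)^2.
\]
\end{theorem}

\begin{proof}
Take a feasible point of~\eqref{eq:sdp} with $\rho<r^2$, and add the constant $2(r^2-\rho)$ to each of $v_1,\ldots,v_n$. Then~\eqref{eq:sdp-a} holds with $r^2$ in place of $\rho$, and~\eqref{eq:sdp-b} is strict for $x\neq0$. For large $M$, set
\[
\delta=\frac\pi{2M},\quad\alpha_l=l\delta,\quad c=r^2\delta^2,\quad\sigma_{jl}=\sin^2\frac{(j-l)\delta}2.
\]
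For $|j-l|\leq n$, define the polynomials
\[
D^\circ_{jl}\coloneqq4\sigma_{jl}+s_js_l\,v_{|j-l|}/r^2.
\]
We first prescribe the values of $D_{jl}$ on $\Sigma_0$, and then check the degrees.

\emph{Values on $\Sigma$.} Fix $\lambda\in\Sigma$. By~\eqref{eq:sdp-a} and completion, there are unit vectors $a_0,\ldots,a_M$ with $\|a_j-a_l\|^2=v_{|j-l|}(\lambda)/r^2$ for $|j-l|\leq n$. Set
\[
D_{jl}(\lambda)\coloneqq4\sigma_{jl}+s_js_l\|a_j-a_l\|^2.
\]
Since $2\sigma_{jl}=1-C_jC_l-s_js_l$, we obtain $Q_{jl}(\lambda)=s_js_l\ip{a_j}{a_l}$. This proves (D2).

\emph{Values at zero.} For $|j-l|\leq n$, let $Z_{jl}\coloneqq D^\circ_{jl}(0)-(C_j-C_l)^2/c$. The identity $(C_j-C_l)^2=4\sigma_{jl}(s_js_l+\sigma_{jl})$ gives
\[
Z_{jl}=s_js_l\Bigl(\frac{v_{|j-l|}(0)}{r^2}-\frac{4\sigma_{jl}}c\Bigr)+4\sigma_{jl}\Bigl(1-\frac{\sigma_{jl}}c\Bigr).
\]
We have $4\sigma_{l,l+1}\leq c/r^2$, $v_1\geq1$, and $r>1/2$. Hence $Z_{l,l+1}\geq0$ for every $l$.

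On a window $\{p,\ldots,p+n\}$ with $p\geq1$, we have $\delta\leq\delta/s_p\leq\pi/(2p)$ and $s_j/s_p=1+\mathcal O(1/p)$. Therefore, uniformly in $M$,
\[
r^2Z_{jl}/s_p^2=v_{|j-l|}(0)-(j-l)^2+\mathcal O(1/p).
\]
Because~\eqref{eq:sdp-b} is strict, there is a $p_0$, independent of $M$, such that $Z$ is a squared Euclidean distance matrix on every window with $p\geq p_0$. Assume $M\geq p_0+n$.

Call a pair $j<l$ \emph{short} if $l=j+1$ or if $p_0\leq j<l\leq j+n$. Place points $z_{p_0},\ldots,z_M$ by completion, and then place $z_{p_0-1},\ldots,z_0$ one at a time, so that $\|z_j-z_l\|^2=Z_{jl}$ for all short pairs. Translate the points so that $\|z_M\|=1$. Put $\zeta_l=(C_l/\sqrt c,z_l)$ and $D_{jl}(0)\coloneqq\|\zeta_j-\zeta_l\|^2$. Since $C_M=0$, condition (D3) holds.

\emph{Degrees.} Let $t_{k+1}-t_k$ equal $n$ for $k<p_0$ and $1$ afterwards. For a short pair, the prescribed values are those of $D^\circ_{jl}$. We take $D_{jl}=D^\circ_{jl}$, whose degree is at most $l-j-1\leq t_{l-1}-t_j$. In particular, $D_{l,l+1}$ is a positive constant. Every other pair has $t_{l-1}-t_j\geq n$, and we take the polynomial of degree at most $n$ that interpolates the prescribed values. This proves (D1).

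The method uses $K=M+K_0$ rounds, where $K_0=p_0(n-1)-1$. Lemma~\ref{lem:energy} gives the stated bound, and letting $r\downarrow T/2$ gives the last claim.
\end{proof}

Every $D_{jl}$ has degree at most $n$. The agents thus need only $\tilde\cL^qu_j$ for $q\leq n$, and each transmits at most $n$ vectors per round. After $p_0$ steps, there is one round per local solve. The $\Omega(1/K)$ single-loop barrier of~\cite{source} does not apply, because it concerns explicit steps of size at most $1/L_f$ taken from convex combinations of past iterates.

\section{A Matching Communication Barrier}

We now construct hard instances. The first step shows that a walk-regular graph can simulate any linearly constrained problem with the same spectrum.

\subsection{Lifting a constrained problem to the graph}

Let $\cH$ be a finite-dimensional Euclidean space, and let $A=\sum_{\lambda\in\Sigma_0}\lambda P_\lambda$ be a symmetric operator on $\cH$ with spectral projectors $P_\lambda$. A \emph{flag} is a sequence of subspaces $E_0\subseteq E_1\subseteq\cdots$ with $AE_k\subseteq E_{k+1}$. Write $\Pi_k$ for the orthogonal projector onto $E_k$. A differentiable function $\varphi$ \emph{respects} the flag if $\nabla\varphi(E_k)\subseteq E_k$ for all $k\geq0$.

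\begin{lemma}\label{lem:lift}
Let $\varphi:\cH\to\R$ be convex and $1$-smooth, and let it respect a flag. Suppose that $\xi_\star\neq0$ minimizes $\varphi$ on $\ker A$. If the graph is walk-regular, then
\[
\cE_K\geq\inf_{\xi\in P_0E_K}\frac{\varphi(\xi)-\varphi(\xi_\star)}{\|\xi_\star\|^2}.
\]
If it is distance-regular, the same bound holds for $\cE_K^{\rm mp}$.
\end{lemma}

\begin{proof}
Let $\psi_\lambda(i)$ be the $i$th column of $\Theta_\lambda$, scaled to unit length. By walk-regularity, the scaling factor does not depend on $i$. Define isometries $U_i:\cH\to\cH\otimes\R^m\cong\R^d$ by
\[
U_i\xi\coloneqq\sum_{\lambda\in\Sigma_0}P_\lambda\xi\otimes\psi_\lambda(i).
\]
They satisfy
\begin{gather}
\sum_j\cL_{ij}U_j=U_iA,\qquad\frac1m\sum_jU_j=U_iP_0,\label{eq:intertwine}\\
U_i^\top U_j=\sum_\lambda\frac{(\Theta_\lambda)_{ij}}{(\Theta_\lambda)_{ii}}P_\lambda.\label{eq:cosine}
\end{gather}
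Set $f_i(x)\coloneqq\varphi(U_i^\top x)$, which is convex and $1$-smooth. Jensen's inequality and~\eqref{eq:intertwine} give
\begin{equation}
f(x)\geq m\,\varphi(P_0U_1^\top x).
\label{eq:jensen}
\end{equation}
Moreover, $U_i^\top U_1\xi_\star=\xi_\star$ for all $i$. Thus $x_\star=U_1\xi_\star$ minimizes $f$, with $f_\star=m\varphi(\xi_\star)$ and $\|x_\star\|=\|\xi_\star\|$. Since $P_0U_1^\top U_j=P_0$, the claim follows from~\eqref{eq:jensen} once we show that $\hat x\in\sum_jU_jE_K$.

For gossip methods, use $\nabla f_i(U_i\xi)=U_i\nabla\varphi(\xi)$ and~\eqref{eq:intertwine}. Induction gives $\cM_k\subseteq\{(U_1\xi,\ldots,U_m\xi):\xi\in E_k\}$, which suffices.

For message passing on a distance-regular graph, put $E_k=\{0\}$ for $k<0$ and
\[
\mathcal U_{i,k}\coloneqq\sum_jU_jE_{k-\operatorname{dist}(i,j)}.
\]
This space contains $\mathcal U_{j,k-1}$ for $j\in\mathcal N_i\cup\{i\}$. By~\eqref{eq:cosine}, $U_i^\top U_j$ is a polynomial in $A$ of degree at most $\operatorname{dist}(i,j)$. Hence $U_i^\top\mathcal U_{i,k}\subseteq E_k$, and $\nabla f_i(\mathcal U_{i,k})\subseteq U_iE_k\subseteq\mathcal U_{i,k}$ for $k\geq0$. Induction gives $\cM_{i,k}\subseteq\mathcal U_{i,k}$.
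\end{proof}

Our functions are built from Moreau envelopes
\[
\operatorname{env}\Phi(\xi)\coloneqq\min_z\bigl\{\Phi(z)+\tfrac12\|\xi-z\|^2\bigr\}
\]
of finite maxima $\Phi$ of affine functions. Such an envelope is convex and $1$-smooth, with gradient $\xi-z$ at the unique minimizer $z$. We need two properties.
\begin{itemize}
\item[(M1)] If $\Phi\circ\Pi_k\leq\Phi$ for all $k$, then $\operatorname{env}\Phi$ respects the flag. Indeed, for $\xi\in E_k$, replacing $z$ by $\Pi_kz$ does not increase either term.
\item[(M2)] If $\Phi\geq\ip h\cdot+b$, then $\operatorname{env}\Phi\geq\ip h\cdot+b-\frac12\|h\|^2$.
\end{itemize}

\subsection{The sharp asymptotic constant}

\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{as:f}--\ref{as:g}, every walk-regular graph satisfies
\begin{equation}
\lim_{K\to\infty}K^2\cE_K=\frac{\pi^2}{32}\,T(\Sigma)^2.
\label{eq:main}
\end{equation}
If the graph is distance-regular, then $K^2\cE^{\rm mp}_K$ has the same limit. Every nonempty finite $\Sigma\subset(0,\infty)$ is the nonzero spectrum of a walk-regular weighted graph.
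\end{theorem}

\begin{proof}
By Theorem~\ref{thm:upper}, the limits require only a lower bound. Fix $\varepsilon\in(0,1)$. Take an optimal family from Lemma~\ref{lem:dual}, multiply it by $1-\varepsilon$, and add $\varepsilon/n$ to $w_\lambda$ for each $\lambda\in\Sigma$. The result is admissible. Since $w_0$ is even and vanishes at zero,
\[
w_0(\theta)=(2-2\cos\theta)\,\omega(\theta),\qquad \omega(0)=(1-\varepsilon)T^2/4,
\]
where $\omega$ is even, nonnegative, and of degree at most $n-1$. Put
\[
M=K+n,\qquad\delta=\frac{\pi/2-\varepsilon}M,
\]
and, for $0\leq k\leq M$, let $\alpha_k=\varepsilon+k\delta$ and $\gamma_k=1/\sin\alpha_k$. Below, $K\to\infty$, and implied constants may depend on $\varepsilon$ and $\Sigma$.

\emph{Step 1: a chain that advances one link per round.}
We construct $A$ and vectors $g_0,\ldots,g_M$ such that
\begin{equation}
\ip{g_j}{A^qg_l}=0\quad\text{whenever }|j-l|>q\geq0.
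\label{eq:band}
\end{equation}
Since $\omega\geq0$, there are vectors $b_{-n},\ldots,b_{M+n}$ with $\ip{b_j}{b_l}=\hat\omega(j-l)$. Their span will be $\ker A$. The kernel components of the chain are
\[
g_0^0=-\gamma_0b_0,\qquad g_k^0=\gamma_{k-1}b_{k-1}-\gamma_kb_k\quad(k\geq1).
\]
Define the symmetric matrix $R$ by
\[
R_{jl}\coloneqq\ip{g_j^0}{g_l^0}-\gamma_j\gamma_l\hat w_0(j-l).
\]
It vanishes for $|j-l|>n$. We have $\hat w_0(j)=2\hat\omega(j)-\hat\omega(j-1)-\hat\omega(j+1)$ and $\gamma_k-\gamma_{k-1}=\mathcal O(\delta)$. Hence $R_{jl}=\mathcal O(\delta)$ for $j,l\geq1$. This block of $R$ is banded, so its operator norm is also $\mathcal O(\delta)$.

Choose numbers $(\kappa_\lambda)_{\lambda\in\Sigma_0}$ with $\kappa_0=1$ and $\sum_\lambda\kappa_\lambda\lambda^q=0$ for $0\leq q<n$. These are the rescaled weights of the $n$th divided difference on $\Sigma_0$. For $\lambda\in\Sigma$, define
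\[
\Gamma^\lambda_{jl}\coloneqq\gamma_j\gamma_l\hat w_\lambda(j-l)+\kappa_\lambda R_{jl},\qquad0\leq j,l\leq M.
\]
Since $w_\lambda\geq\varepsilon/n$ and $\gamma_k\geq1$, the block $j,l\geq1$ is positive definite for large $K$. Increase the entry $\Gamma_{00}^\lambda$ until $\Gamma^\lambda\succeq0$, and choose vectors $g_k^\lambda$ with this Gram matrix.

Place the families belonging to different $\lambda\in\Sigma_0$ in mutually orthogonal spaces, and let $A$ act as $\lambda$ on the corresponding space. Set $g_k=\sum_\lambda g_k^\lambda$. For $(j,l)\neq(0,0)$,
\[
\ip{g_j}{A^qg_l}=\gamma_j\gamma_l\sum_{\lambda\in\Sigma_0}\lambda^q\hat w_\lambda(j-l)+R_{jl}\sum_{\lambda\in\Sigma_0}\kappa_\lambda\lambda^q.
\]
Suppose $|j-l|>q$. The first term vanishes by admissibility. The second vanishes by the choice of $\kappa$ if $q<n$, and because $R_{jl}=0$ if $q\geq n$. This proves~\eqref{eq:band}. The case $q=0$ also shows that the $g_k$ are pairwise orthogonal, with $\|g_k\|=\gamma_k$ for $k\geq1$.

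\emph{Step 2: the function.}
Define the flag $E_k\coloneqq\operatorname{span}\{A^qg_j:q+j\leq k\}$, and let
\[
h_k\coloneqq\sum_{j\leq k}g_j,\quad\Phi\coloneqq\max_{0\leq k\leq M}\ip{h_k}\cdot,\quad\varphi_0\coloneqq\operatorname{env}\Phi.
\]
By~\eqref{eq:band}, $g_l\perp E_k$ for $l>k$. Thus $\Pi_kh_l=h_{\min\{k,l\}}$, and $\varphi_0$ respects the flag by (M1).

We have $P_0h_k=-\gamma_kb_k$ and $P_0E_K=\operatorname{span}\{b_0,\ldots,b_K\}$. The latter space is orthogonal to $b_M$, because $M-K=n$ exceeds the degree of $\omega$. By (M2),
\begin{equation}
\varphi_0(\xi)\geq-\tfrac12\|h_M\|^2\quad\text{for all }\xi\in P_0E_K.
\label{eq:reachable}
\end{equation}

\emph{Step 3: a better feasible point.}
Set
\[
\xi^\circ\coloneqq\frac1{\delta\,\omega(0)}\sum_{j=-n}^{M+n}b_j,\qquad y\coloneqq g_0+\sum_{l=1}^M(\cos\alpha_l)\,g_l.
\]
Then $\xi^\circ\in\ker A$, $\ip{b_k}{\xi^\circ}=1/\delta$ for $0\leq k\leq M$, and
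\begin{equation}
\|\xi^\circ\|^2=\frac{M+\mathcal O(1)}{\delta^2\omega(0)}.
\label{eq:radius}
\end{equation}
Comparing sums with integrals gives, uniformly in $k$,
\begin{align*}
-\ip{h_k}{\xi^\circ-y}&=\|g_0\|^2+\frac1{\delta\sin\alpha_k}+\sum_{l=1}^k\frac{\cos\alpha_l}{\sin^2\alpha_l}\\
&=\|g_0\|^2+\frac1{\delta\sin\varepsilon}+\mathcal O(1),
\end{align*}
and
\begin{align*}
\frac{\|h_M\|^2+\|y\|^2}2&=\|g_0\|^2+\sum_{l=1}^M\Bigl(\frac1{\sin^2\alpha_l}-\frac12\Bigr)\\
&=\|g_0\|^2+\frac{\cot\varepsilon}\delta-\frac M2+\mathcal O(1).
\end{align*}
Now $\varphi_0(\xi^\circ)\leq\Phi(\xi^\circ-y)+\frac12\|y\|^2$ and $\cot\varepsilon\leq1/\sin\varepsilon$. Therefore
\begin{equation}
\varphi_0(\xi^\circ)\leq-\tfrac12\|h_M\|^2-\tfrac12M+\mathcal O(1).
\label{eq:better}
\end{equation}

\emph{Step 4: locating the minimizer.}
Let
\[
\varphi(\xi)\coloneqq\varphi_0(\xi)+\frac\varepsilon2\bigl(\|\xi\|-\|\xi^\circ\|\bigr)_+^2.
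\]
The added term is convex and $\varepsilon$-smooth, and its gradient is a multiple of $\xi$. Hence $\varphi$ respects the flag. On $\ker A$, property (M2) and $\gamma_M=1$ give $\varphi_0(\xi)\geq-\|b_M\|\|\xi\|-\frac12\|h_M\|^2$. Thus $\varphi$ is coercive on $\ker A$ and has a minimizer $\xi_\star$ there. For large $K$, the inequality $\varphi(\xi_\star)\leq\varphi_0(\xi^\circ)$ and~\eqref{eq:better} imply
\[
\tfrac\varepsilon2\bigl(\|\xi_\star\|-\|\xi^\circ\|\bigr)_+^2\leq\|b_M\|\|\xi_\star\|.
\]
Since $\|b_M\|^2=\hat\omega(0)$ is constant and $\|\xi^\circ\|\to\infty$, we conclude that $\|\xi_\star\|\leq(1+o(1))\|\xi^\circ\|$.

By~\eqref{eq:reachable} and~\eqref{eq:better}, $\varphi-\varphi(\xi_\star)\geq M/2-\mathcal O(1)$ on $P_0E_K$. In particular, $\xi_\star\neq0$. Applying Lemma~\ref{lem:lift} to $\varphi/(1+\varepsilon)$ and using~\eqref{eq:radius}, we find $\cE_K\geq(1-o(1))\,\omega(0)\delta^2/(2+2\varepsilon)$. Hence
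\[
\liminf_{K\to\infty}K^2\cE_K\geq\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{T^2}8\Bigl(\frac\pi2-\varepsilon\Bigr)^2.
\]
Letting $\varepsilon\downarrow0$ proves~\eqref{eq:main}. For a distance-regular graph, Lemma~\ref{lem:lift} gives the same bound for $\cE_K^{\rm mp}$.

\emph{Step 5: every spectrum occurs.}
Let $\Sigma=\{\lambda_1<\cdots<\lambda_n\}$ and $\lambda_0=0$. For functions on $\{0,1\}^n$, let $H_j$ denote averaging over the coordinates $j,\ldots,n$. Then $\sum_j(\lambda_j-\lambda_{j-1})(I-H_j)$ is the Laplacian of a connected weighted Cayley graph. A nonconstant character whose largest active coordinate is $q$ is an eigenvector with eigenvalue $\lambda_q$. The nonzero spectrum is therefore exactly $\Sigma$.
\end{proof}

\subsection{The exact value for the complete graph}

For a single nonzero eigenvalue, the construction can be carried out without asymptotic loss.

\begin{theorem}\label{thm:exact}
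Under Assumption~\ref{as:f}, on the complete graph with equal weights and $m\geq2$ agents,
\[
\cE_K=\cE_K^{\rm mp}=\frac12\sin^2\frac\pi{4K+6}\qquad\text{for every }K\geq0.
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:complete} gives the upper bound. As in its proof, let $M=K+1$, $\eta=\pi/(4M+2)$, $\alpha_l=2l\eta$, and $s_l=\sin\alpha_l$. Put $\beta_l=(2l+1)\eta$. We will use $s_M=\cos\eta$ and
\[
s_ls_{l+1}=\cos^2\eta-\cos^2\beta_l,\qquad s_l+s_{l+1}=2\sin\beta_l\cos\eta.
\]

Let $\cH$ have the orthonormal basis $b_0,\ldots,b_M$, $e_0,\ldots,e_{M-1}$. Define $Ab_l=0$ and $Ae_l=\lambda e_l$, where $\Sigma=\{\lambda\}$. Let $\varrho_l=\sqrt{s_{l+1}/s_l}$ for $1\leq l<M$, and let $\varrho_0$ be a large parameter. For $0\leq l<M$, define the orthogonal pair
\[
g_l^-=\frac{\varrho_le_l-b_l}{\sin\beta_l},\qquad g_l^+=\frac{\varrho_l^{-1}e_l+b_l}{\sin\beta_l},
\]
and put $g_M^-=-\sqrt2\,b_M$. For $0\leq k\leq M$, set
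\begin{align*}
h_k&=g_k^-+\sum_{l<k}(g_l^-+g_l^+),\\
E_k&=\operatorname{span}\{b_l,e_l:l<k\}+\R g_k^-.
\end{align*}
With $E_k=E_M=\cH$ for $k>M$, this is a flag, and $\Pi_kh_l=h_{\min\{k,l\}}$.

The intended minimizer and the gradient there are
\[
\xi_\star=\frac{2\sum_{l<M}b_l+\sqrt2\,b_M}{\sin\eta},\qquad y=\sum_{l<M}y_le_l,
\]
where $y_0=\varrho_0/\sin\eta$ and $y_l=2\cos\beta_l/\sqrt{s_ls_{l+1}}$ for $l\geq1$. Let $z=\xi_\star-y$. Substituting $s_{l+1}=\sin(\beta_l+\eta)$ and $s_l=\sin(\beta_l-\eta)$ gives
\begin{equation}
\ip{g_{l-1}^+}z=\frac{2\cot\eta}{s_l}=-\ip{g_l^-}z,\qquad1\leq l\leq M.
\label{eq:balance}
\end{equation}
Hence $\ip{h_k}z$ does not depend on $k$.

We next claim that, for large $\varrho_0$,
\begin{equation}
\ip{y-\Pi_ky}z>0,\qquad0\leq k<M.
\label{eq:inactive}
\end{equation}
We have $y-\Pi_ky=\mu_kg_k^++\sum_{k<l<M}y_le_l$ with $\mu_k=\ip y{g_k^+}/\|g_k^+\|^2$. For $k\geq1$, this coefficient is $\cos\beta_k/\cos\eta$. By~\eqref{eq:balance},
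\[
\mu_k\ip{g_k^+}z=2\cot\eta\cot\alpha_{k+1}+2.
\]
Also, $y_l^2=2\cot\eta\,(\cot\alpha_l-\cot\alpha_{l+1})-4$ for $l\geq1$, and $\cot\alpha_M=\tan\eta$. Telescoping gives $\ip{y-\Pi_ky}z=4(M-k)$. For $k=0$, we have $\mu_0=(1+\varrho_0^{-2})^{-1}\to1=\cos\beta_0/\cos\eta$ as $\varrho_0\to\infty$, so the same calculation gives the limit $4M$. This proves~\eqref{eq:inactive}.

Define $\varphi=\operatorname{env}\Phi$, where
\[
\Phi(\xi)=\max_{0\leq k\leq M}\max\bigl\{\ip{h_k}{\xi-z},\ \ip{\Pi_ky}\xi-\ip yz\bigr\}.
\]
Each of the two families of affine functions has a common intercept, and its set of slopes is closed under every $\Pi_k$. By (M1), $\varphi$ respects the flag. By~\eqref{eq:inactive}, $\Phi(z)=0$ and $y\in\partial\Phi(z)$. Therefore $\nabla\varphi(\xi_\star)=y\perp\ker A$, so $\xi_\star$ minimizes $\varphi$ on $\ker A$, with value $\frac12\|y\|^2$.

The space $P_0E_K=\operatorname{span}\{b_0,\ldots,b_{M-1}\}$ is orthogonal to $h_M$. For $\xi$ in this space, (M2) gives
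\begin{align*}
\varphi(\xi)-\varphi(\xi_\star)&\geq-\ip{h_M}z-\tfrac12\|h_M\|^2-\tfrac12\|y\|^2\\
&=\frac2{\sin\eta}-\frac12\|h_M-y\|^2.
\end{align*}
The coordinates of $h_M-y$ along $b_M$ and $e_0$ are $-\sqrt2$ and $1/(\varrho_0\sin\eta)$. For $1\leq l<M$, its squared coordinate along $e_l$ is
\[
4\,\frac{\cos\eta-\cos\beta_l}{\cos\eta+\cos\beta_l}=4\cot\eta\,\bigl(\tan((l+1)\eta)-\tan(l\eta)\bigr)-4.
\]
Since $\tan(M\eta)=(1-\sin\eta)/\cos\eta$, these terms sum to $4/\sin\eta-4-4M$. It follows that
\[
\varphi(\xi)-\varphi(\xi_\star)\geq2M+1-\frac1{2\varrho_0^2\sin^2\eta}.
\]
Finally, $\|\xi_\star\|^2=(4M+2)/\sin^2\eta$. Applying Lemma~\ref{lem:lift} and letting $\varrho_0\to\infty$ gives $\cE_K^{\rm mp}\geq\frac12\sin^2\eta$.
\end{proof}

\section{Comparison with Standard Consensus Schemes}

By Theorems~\ref{thm:lower} and~\ref{thm:exact}, $T(\Sigma)$ gossip rounds on a walk-regular graph are asymptotically worth one exact averaging. We now compare $T(\Sigma)$ with the usual costs of consensus. Let $\tau(\Sigma)$ be the least degree of a polynomial $\mathsf q$ with $\mathsf q(0)=1$ and $|\mathsf q|\leq1/2$ on $\Sigma$.

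\begin{corollary}\label{cor:values}
For every nonempty finite $\Sigma\subset(0,\infty)$,
\[
T(\Sigma)\leq\min\{n,\sqrt\chi\},\qquad\frac{\tau(\Sigma)}{\sqrt2}\leq T(\Sigma)\leq\sqrt3\,\tau(\Sigma).
\]
On the $n$-dimensional hypercube, $T=\sqrt n=\sqrt\chi$. Consequently, for each integer $\bar\chi\geq1$, the largest value of $\limsup_KK^2\cE_K$ over connected graphs with $\chi\leq\bar\chi$ is $\pi^2\bar\chi/32$. The same holds for $\cE_K^{\rm mp}$.
\end{corollary}

\begin{proof}
Write $\lambda/\max\Sigma=\sin^2\vartheta$. Then $v_j=\sin^2(j\vartheta)/\sin^2\vartheta$ is a polynomial in $\lambda$ of degree $j-1$, and $v_j(0)=j^2$. The matrix in~\eqref{eq:sdp-a} has entries
\[
\rho-\frac1{4\sin^2\vartheta}+\frac{\cos(2(j-l)\vartheta)}{4\sin^2\vartheta},
\]
so it is positive semidefinite for $\rho=\chi/4$. Thus $T\leq\sqrt\chi$.

Let $\mathsf p$ be a polynomial that vanishes at zero and is positive on $\Sigma$. On a walk-regular graph with spectrum $\Sigma$, run the method of Theorem~\ref{thm:upper} with $\mathsf p(\cL)$ in place of $\cL$. Each of its rounds costs $\deg\mathsf p$ rounds, so Theorem~\ref{thm:lower} implies
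\[
T(\Sigma)\leq\deg(\mathsf p)\,T(\mathsf p(\Sigma)).
\]
Taking $\mathsf p\equiv1$ on $\Sigma$ gives $T\leq n$. Taking $\mathsf p=1-\mathsf q$, with $\mathsf q$ as in the definition of $\tau$, gives $T\leq\sqrt3\,\tau$.

Conversely, $1\leq\tau\leq n$. For any feasible point of~\eqref{eq:sdp}, the polynomial $v_\tau/v_\tau(0)$ has degree less than $\tau$. By~\eqref{eq:vbounds}, its values on $\Sigma$ lie in $[0,4\rho/\tau^2]$. Minimality of $\tau$ forces $4\rho>\tau^2/2$.

On the hypercube, $\Sigma=\{2,4,\ldots,2n\}$. Let $\ell_i$ be the Hamming weight of vertex $i$ minus $n/2$, and set
\[
w_\lambda(\theta)=\bigl\|\Theta_\lambda\bigl(\ell_ie^{\mathrm i\theta\ell_i}\bigr)_{i}\bigr\|^2/\|\ell\|^2.
\]
The differences $\ell_i-\ell_j$ are integers, and $(\cL^q)_{ij}=0$ if $|\ell_i-\ell_j|>q$. Together with $\sum_i\ell_i=0$, this shows that the family is admissible. It has $w_0''(0)/2=\|\ell\|^2/m=n/4$, so Lemma~\ref{lem:dual} gives $T\geq\sqrt n$. The last two claims follow from Theorem~\ref{thm:upper}, and from Theorem~\ref{thm:lower} applied to the $\bar\chi$-dimensional hypercube.
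\end{proof}

The constant $\pi^2T^2/32$ is thus smaller than the constant $2n^2$ of~\cite{source} by a factor of at least $64/\pi^2$ on every graph, and by the factor $64n/\pi^2$ on the hypercube. The price is more local work and longer messages.

Both $n$ and $\sqrt\chi$ can be far from the true cost. If $\Sigma$ consists of $1$ and any number of points in $[\chi/2,\chi]$, with $\chi\geq2$, then the polynomial $(1-\lambda)(1-\lambda/\chi)^k$ with $k=\lceil\log_2(2\chi)\rceil$ shows that $T=\mathcal O(\log\chi)$.

\section{Conclusion}

For linear-span gossip methods with free local computation, $\pi^2T(\Sigma)^2/32$ is the best asymptotic constant that can be guaranteed from the Laplacian spectrum. It is the exact constant on every walk-regular graph. On distance-regular graphs, general message passing does not improve it, and on the complete graph the minimax gap is known at every horizon.

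The methods use a known horizon, and we do not count the gradient evaluations needed for their implicit steps. For $n>1$, the method stores its history, and convergence to the limiting constant is not claimed to be uniform in $\Sigma$. For an individual graph that is not walk-regular, we prove only the upper bound.

\end{document}
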